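\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{min\,rank}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{MINIMAL RANKS OF A MATRIX AND ITS INVERSE: A PROOF BY PIVOT COLUMNS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woerdeman showed that for an invertible $N\times N$ block matrix over a
field, the minimal rank of its lower triangular part and the minimal rank
of the strictly lower triangular part of its inverse add up to $N$. We give
a short proof that uses one matrix identity and one choice of basis. The two
results on which the earlier proof rests follow as corollaries.
\end{abstract}

\bigskip

\noindent{\bf MR Classification:} 15A03, 15A09, 15A83.

\section{Introduction}

This note gives a direct proof of a theorem of Woerdeman \cite{W1}, which is
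the main result of \cite{W4}:

{\it Suppose that the $N\times N$ block matrix $(T_{ij})_{i,j=1}^n$ over a
field has inverse $(S_{ij})_{i,j=1}^n$, partitioned conformally. The blocks
may be rectangular or empty. Then}
\begin{equation}\label{mr}
\mr\begin{pmatrix}
T_{11}&?&\cdots&?\\ T_{21}&T_{22}&\cdots&?\\
\vdots&&\ddots&\vdots\\ T_{n1}&T_{n2}&\cdots&T_{nn}
\end{pmatrix}
+\mr\begin{pmatrix}
?&?&\cdots&?\\ S_{21}&?&\cdots&?\\
\vdots&\ddots&\ddots&\vdots\\ S_{n1}&\cdots&S_{n,n-1}&?
\end{pmatrix}=N.
\end{equation}
Many facts about inverses of band and Hessenberg matrices are instances of
(\ref{mr}); see \cite{W4}, and \cite{SN}, \cite{EGH} for background. The
proof outlined in \cite{W4} computes the two terms separately. It solves the
$2\times2$ block completion problem, passes by induction on $n$ to an
alternating sum of ranks for triangular patterns, and matches the two
resulting sums by means of the nullity theorem \cite{Gu}.

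In Section 2 we treat the two terms together and use none of these steps.
The inequality $\ge$ is a one-line identity. For $\le$, we interleave the
block columns of the matrix with those of the identity matrix and take the
pivot columns. There are $N$ of them. The ones taken from the matrix account
for the first term of (\ref{mr}), and the others account for the second.
In Section 3 we recover the alternating sum formula and the nullity theorem
from the same argument.

\section{Minimal ranks and pivot columns}

We work over an arbitrary field $\mathbb F$. A {\it partial block matrix} is
a block array in which only some blocks are specified. A {\it completion} is
a matrix obtained by filling in the remaining blocks, and the {\it minimal
rank} is the least rank of a completion. The {\it pivot columns} of a matrix
are the columns that are not linear combinations of the columns to their
left. They are linearly independent, and by induction from left to right,
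every column is a linear combination of the pivot columns at or to the left
of its position.

\begin{theorem}[\cite{W1}]\label{inv}
Let $\nu_1,\ldots,\nu_n$ and $\mu_1,\ldots,\mu_n$ be nonnegative integers
with $\sum\nu_i=\sum\mu_i=N$. Let $T=(T_{ij})_{i,j=1}^n$ be invertible, with
$T_{ij}\in\mathbb F^{\nu_i\times\mu_j}$, and write
$T^{-1}=(S_{ij})_{i,j=1}^n$, with $S_{ij}\in\mathbb F^{\mu_i\times\nu_j}$.
Then the partial block matrices $\mathcal T=\{T_{ij}:i\ge j\}$ and
$\mathcal S=\{S_{ij}:i>j\}$ satisfy
$$\mr\mathcal T+\mr\mathcal S=N.$$
\end{theorem}

{\bf Proof.} The completions of $\mathcal T$ and $\mathcal S$ are the
matrices $T-X$ and $T^{-1}-Y$, where $X$ is strictly block upper triangular
(partitioned like $T$) and $Y$ is block upper triangular (partitioned like
$T^{-1}$). For any such $X$ and $Y$ the product $XY$ is strictly upper
triangular, so the left side of
\begin{equation}\label{id}
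I-XY=(T-X)\,Y+T\,(T^{-1}-Y)
\end{equation}
has rank $N$. Hence $N\le\rank(T-X)+\rank(T^{-1}-Y)$.

To attain this bound, split $T=(T_1\ \cdots\ T_n)$ and
$I=(E_1\ \cdots\ E_n)$ into block columns of widths $\mu_j$ and $\nu_j$,
respectively, and form
\begin{equation}\label{W}
W=(T_1\ \ E_1\ \ T_2\ \ E_2\ \ \cdots\ \ T_n\ \ E_n).
\end{equation}
The pivot columns of $W$ are a basis of $\mathbb F^N$. Say that $p$ of them
come from $T$ and span $P$, while the other $q=N-p$ come from $I$ and span
$Q$. Expanding each column of $W$ in the pivot columns at or to the left of
it gives
$$T_j=A_j+\sum_{i<j}E_iX_{ij},\qquad E_j=C_j+\sum_{i\le j}T_iY_{ij},$$
where the columns of $A_j$ lie in $P$ and those of $C_j$ lie in $Q$. In
matrix form,
\begin{equation}\label{split}
T=A+X,\qquad I=C+TY,\qquad \rank A\le p,\qquad \rank C\le q,
\end{equation}
with $X$ strictly block upper triangular and $Y$ block upper triangular.
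So $T-X=A$ and $T^{-1}-Y=T^{-1}C$ are completions of $\mathcal T$ and
$\mathcal S$ whose ranks add up to at most $p+q=N$. \quad$\square$

\bigskip

{\bf Example.} Take scalar blocks and
$$T=\begin{pmatrix}1&1&1\\1&2&2\\1&2&3\end{pmatrix},\qquad
T^{-1}=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix}.$$
The pivot columns of $W$ are $T_1,E_1,E_2$, so $p=1$ and $q=2$. The other
columns are
$$T_2=2T_1-E_1,\qquad T_3=3T_1-2E_1-E_2,\qquad E_3=T_1-E_1-E_2,$$
and the proof produces the completions
$$T-X=\begin{pmatrix}1&2&3\\1&2&3\\1&2&3\end{pmatrix},\qquad
T^{-1}-Y=\begin{pmatrix}2&-1&-1\\-1&2&-1\\0&-1&1\end{pmatrix},$$
of ranks $1$ and $2$.

\bigskip

The tools in the proof are standard. Building a minimal rank completion from
a well chosen set of columns is Woerdeman's idea, and his treatment of the
$2\times2$ case (\cite{W1}, \cite[Section 2]{W4}) is the closest antecedent
of our construction; see also \cite{W2} and \cite{EGC}. Appending the columns
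of $I$ is the textbook way to extend an independent set to a basis. For
$T=I$, (\ref{id}) is the familiar identity behind
$\rank(I-XY)\le\rank(I-X)+\rank(I-Y)$. What we have not seen elsewhere is the
use of (\ref{id}) for this problem, and the ordering (\ref{W}), which makes a
single basis solve both completion problems.

Another related circle of ideas is the Bruhat decomposition and the rank
profile matrix \cite{DPS}, which Pernet \cite{P} applied to quasiseparable
matrices. One could also reach (\ref{mr}) that way, by reducing $T$ to a
permutation matrix with upper triangular factors on both sides, checking that
both minimal ranks are unchanged, and computing them for permutation
matrices. The proof above needs none of these three steps.

\section{The triangular minimal rank formula}

We now derive the two results from which Theorem \ref{inv} is obtained in
\cite{W4}. In the first, the sums $N=\sum\nu_i$ and $\sum\mu_j$ need not be
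equal. Write
$$r(k,l)=\rank\begin{pmatrix}T_{k1}&\cdots&T_{kl}\\ \vdots&&\vdots\\
T_{n1}&\cdots&T_{nl}\end{pmatrix},\qquad r(k,0)=0.$$

\begin{corollary}[\cite{W1}]\label{formula}
For any blocks $T_{ij}\in\mathbb F^{\nu_i\times\mu_j}$, $1\le j\le i\le n$,
the partial block matrix $\mathcal T=\{T_{ij}:i\ge j\}$ has
$$\mr\mathcal T=\sum_{j=1}^n\bigl(r(j,j)-r(j,j-1)\bigr).$$
\end{corollary}

{\bf Proof.} Let $T$ be any completion of $\mathcal T$. The derivation of
(\ref{split}) does not require $T$ to be square or invertible, so $A$ is a
completion of rank at most $p$. If $T-X'$ is any completion, then
$I-X'Y=(T-X')Y+C$ has rank $N$, which gives $\rank(T-X')\ge N-q=p$. Thus
$\mr\mathcal T=p$.

The number of pivot columns of $W$ in $T_j$ is
$$\rank(T_1\ \cdots\ T_j\ \ E_1\ \cdots\ E_{j-1})
-\rank(T_1\ \cdots\ T_{j-1}\ \ E_1\ \cdots\ E_{j-1}).$$
Using $E_1,\ldots,E_{j-1}$ to clear the first $j-1$ block rows shows that
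this difference is $r(j,j)-r(j,j-1)$. Now sum over $j$. \quad$\square$

\bigskip

As observed in \cite{W4}, the nullity theorem is then the case $n=2$ of
(\ref{mr}).

\begin{corollary}[\cite{Gu}]
Let $T$ be an invertible matrix as in Theorem \ref{inv}, with $n=2$. Then
$\dim\ker T_{21}=\dim\ker S_{21}$.
\end{corollary}

{\bf Proof.} Invertibility gives $r(1,1)=\mu_1$ and $r(2,2)=\nu_2$, so
$\mr\mathcal T=\mu_1+\nu_2-\rank T_{21}$ by Corollary \ref{formula}. Also
$\mr\mathcal S=\rank S_{21}$, since $S_{21}$ is the only specified block. By
Theorem \ref{inv} these add up to $\nu_1+\nu_2$. Therefore
$\mu_1-\rank T_{21}=\nu_1-\rank S_{21}$, and the two sides are the two
nullities. \quad$\square$

\begin{thebibliography}{99}

\bibitem{DPS} J.-G. Dumas, C. Pernet and Z. Sultan, Fast computation of the
rank profile matrix and the generalized Bruhat decomposition,
arXiv:1601.01798.

\bibitem{EGH} Y. Eidelman, I. Gohberg and I. Haimovici, {\it Separable Type
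Representations of Matrices and Fast Algorithms}, Vol.~1, Oper. Theory Adv.
Appl. 234, Birkh\"auser, Basel, 2014.

\bibitem{EGC} E. N. Epperly, N. Govindarajan and S. Chandrasekaran, Minimal
rank completions for overlapping blocks, arXiv:2106.11267.

\bibitem{Gu} W. H. Gustafson, A note on matrix inversion, {\it Linear Algebra
Appl.} 57 (1984), 71--73.

\bibitem{P} C. Pernet, Computing with quasiseparable matrices, {\it
Proceedings of ISSAC 2016}; arXiv:1602.01246.

\bibitem{SN} G. Strang and T. Nguyen, The interplay of ranks of submatrices,
{\it SIAM Rev.} 46 (2004), 637--646.

\bibitem{W1} H. J. Woerdeman, The lower order of lower triangular operators
and minimal rank extensions, {\it Integral Equations Operator Theory} 10
(1987), 859--879.

\bibitem{W2} H. J. Woerdeman, Minimal rank completions for block matrices,
{\it Linear Algebra Appl.} 121 (1989), 105--122.

\bibitem{W4} H. J. Woerdeman, A matrix and its inverse: revisiting minimal
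rank completions, in {\it Recent Advances in Matrix and Operator Theory},
Birkh\"auser, Basel, 2008, 329--338; arXiv:math/0608130.

\end{thebibliography}

\end{document}
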